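# When Perturbation Erases the Alternative: Spectral Gaps for the Mode-Jumping Kernel of Perturbed KSD Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed kernelized Stein discrepancy test of Liu, Duncan and Gandy moves each observation with a Metropolis kernel that jumps between the modes of the target. Because this kernel is not irreducible, they recommend running it for many steps. We show that some alternative always survives when there are two modes, but that this fails with three. For almost every choice of three or more mode locations and sufficiently similar Hessians, the kernel drives every alternative with a density to the target. In dimension $d\ge2$, under a tail condition, it even has a spectral gap. We then bound how large this gap can be on mixtures of $M$ Gaussians. For $d\ge4$ it is always $O((\log M)^2d^{-1/M})$. For $d\ge37$ and $M$ above a universal constant $M_0$, we construct mixtures on which it is $\Omega(M^{-5}d^{-1/(M-M_0)})$, at every mode separation and every jump scale. On such targets, any test applied to the perturbed sample alone needs a sample size exponential in the number of steps, against every alternative with finite $\chi^2$-divergence.

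## 1 Introduction

A goodness-of-fit (GOF) test uses an independent sample from a *candidate distribution* $Q$ to decide whether $Q$ equals a *target distribution* $P$. Tests based on the kernelized Stein discrepancy (KSD) need only the score $\nabla\log p$ of the target (Liu et al., 2016; Chwialkowski et al., 2016). The price is that they are nearly blind to the mixing weights of well-separated modes (Wenliang & Kanagawa, 2020).

Liu, Duncan and Gandy (2023), henceforth LDG, address this by applying $T$ steps of a $P$-invariant kernel $\mathcal K$ to the sample before computing the KSD. The kernel must move mass between modes while keeping some evidence against the null. That evidence is lost if $\mathcal K^TQ\to P$.

LDG therefore use finitely many deterministic jumps, so that the chain never leaves a countable set and is not irreducible. For two modes with identity Hessians they compute $\lim_T\mathcal K^TQ$, which in general differs from $P$ (their Proposition 5.1). They explain the power of the test through this limit, and they advise a large $T$ because of non-irreducibility (their Appendix G.2). We ask how far this analysis extends.

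**Contributions.** We have two main results.

First, the analysis does not extend beyond two modes. With two modes, some alternative is preserved whatever the Hessians are. With three or more generic modes whose Hessians are sufficiently similar, the limit is $P$ for every $Q$ with a density. Under local alternatives, the perturbed terms of the test statistic then become independent noise as $T\to\infty$. For $d\ge2$, a tail condition gives a spectral gap.

Second, we determine the fastest possible rate of this loss on Gaussian mixtures, up to a universal shift in the number of components. For fixed $M>M_0$ and large $d$, the smallest inverse spectral gap lies between $d^{1/M}$ and $d^{1/(M-M_0)}$, up to factors depending only on $M$. With $O(\log d)$ components it can be $O(\log^5d)$, however far apart the modes are. For comparison, random-walk Metropolis has inverse gap of order $d$ on a single Gaussian (Andrieu et al., 2024).

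**Outline.** Section 2 recalls the test. Section 3 treats the long-run limit and its effect on power, and Section 4 treats the rate. Related work is in Section 5 and a discussion in Section 6. Proofs are in the appendices.

**Notation.** The target has a positive continuous density $p$ on $\mathbb R^d$, assumed continuously differentiable whenever KSD is used. We write $L_0^2(P)$ for the mean-zero functions in $L^2(P)$ and $\gamma$ for the standard Gaussian density. Matrix norms are operator norms. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 The Perturbed KSD Test

The kernel of LDG takes as inputs a *jump scale* $\theta>0$ and pairs $(\mu_i,A_i)$, $1\le i\le M$. These represent the modes of $p$ and the inverse Hessians of $-\log p$ there. For a Gaussian mixture we use the component means and covariances (see also Remark 4.2). Put $R_i=A_i^{1/2}$ and

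$$h_{ij}(x)=R_jR_i^{-1}(x-\theta\mu_i)+\theta\mu_j,\qquad J_{ij}=\det R_j/\det R_i .$$

From $x$, the kernel $\mathcal K=\mathcal K_\theta$ draws an ordered pair $i\ne j$ uniformly. It moves to $h_{ij}(x)$ with probability $\min\{1,J_{ij}\,p(h_{ij}(x))/p(x)\}$ and otherwise stays. Note that $h_{ji}=h_{ij}^{-1}$ and $h_{jl}\circ h_{ij}=h_{il}$.

The kernel is reversible, so it is a self-adjoint contraction of $L^2(P)$ that maps $dQ/dP$ to $d(\mathcal KQ)/dP$. Its spectral gap is

$$\operatorname{gap}(\mathcal K)=1-\|\mathcal K\|_{L_0^2(P)} .$$

For a density $\rho$ and an invertible affine map $h$ with Jacobian $J_h>0$, define

$$\mathcal E^\pm_{\rho,h}(f)=\int|f\circ h\pm f|^2\min\{\rho,\,J_h\,\rho\circ h\}\,dx,\qquad
\mathcal D^\pm(f)=\frac1{2M(M-1)}\sum_{i\ne j}\mathcal E^\pm_{p,h_{ij}}(f).$$

For a stationary step $(X_0,X_1)$ we have $\langle f,(I\pm\mathcal K)f\rangle=\frac12\mathbb E|f(X_1)\pm f(X_0)|^2$. Hence

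$$\langle f,(I-\mathcal K)f\rangle=\mathcal D^-(f),\qquad \langle f,(I+\mathcal K)f\rangle\ge\mathcal D^+(f).\tag{1}$$

Fix a reproducing kernel, and write its Stein kernel as $u_P(x,y)=\langle\xi(x),\xi(y)\rangle$, where $\xi$ takes values in a separable Hilbert space. We make the usual assumptions $\mathbb E_P\xi=0$ and $0<\mathbb E_P\|\xi\|^2<\infty$. The squared KSD is $\mathbb D(Q,P)=\|\mathbb E_Q\xi\|^2$.

Given jump scales $\theta_1,\dots,\theta_{S-1}$, set $x_i^0=x_i$ and draw $x_i^s\sim\mathcal K_{\theta_s}^T(x_i,\cdot)$ independently given the sample. The *spKSD* statistic of LDG is

$$\hat{\mathbb D}_{P,\mathcal S}=\frac1{n(n-1)}\sum_{i\ne j}\sum_{s=0}^{S-1}u_P(x_i^s,x_j^s).$$

## 3 Limitations of Long Perturbations

### 3.1 Two Modes versus Three

With two modes, the qualitative conclusion of LDG holds for arbitrary Hessians (proved in Appendix A).

**Proposition 3.1.** *Let $M=2$. For all inputs and every $\theta>0$, there is $Q\ne P$ with bounded $dQ/dP$ such that $\mathcal K_\theta Q=Q$.*

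A third mode changes this (proved in Appendix B).

**Theorem 3.2 (Three modes).** *For each $d\ge1$ there is a Lebesgue-null set of triples $(\mu_i,A_i)_{i\le3}$ with the following property. Let $M\ge3$, and suppose that the first three inputs lie outside this set and satisfy*

$$\|R_2R_1^{-1}-I\|<\tfrac14,\qquad\|R_3R_1^{-1}-I\|<\tfrac14.\tag{2}$$

*Then the following hold for every target $P$ and every $\theta>0$.*

*(i) $\mathcal K_\theta^Tf\to0$ in $L^2(P)$ for every $f\in L^2_0(P)$, and $\mathcal K_\theta^TQ\to P$ in total variation for every $Q$ with a density.*

*(ii) If $d\ge2$ and*

$$\limsup_{\|x\|\to\infty}\frac{p(x)}{J_{12}\,p(h_{12}(x))}<1,\tag{3}$$

*then $\operatorname{gap}(\mathcal K_\theta)>0$.*

**Remark 3.3.** Condition (3) holds for $P=\sum_iw_i\mathcal N(\mu_i,A_i)$ with positive weights whenever $A_j\prec A_1$ for all $j\ne1$ (Appendix B.4). So for $d\ge2$ the kernel has a gap for almost every mixture in a non-empty open set, and this set puts no constraint on the distances between the means.

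The kernel is still not irreducible: $\mathcal K^T(x,\cdot)$ is singular to $P$ for every $x$ and $T$. But the test starts the chain from a law with a density. What matters then is whether a union of orbits can be measurable and have probability strictly between 0 and 1. Under Theorem 3.2 it cannot.

### 3.2 Consequences for Test Power

The next result (proved in Appendix C) translates both conclusions into statements about testing.

**Corollary 3.4.**

*(i) Assume the hypotheses of Theorem 3.2(i). Let $dQ_n/dP=1+g/\sqrt n$, with $g$ bounded and of mean zero. Fix the jump scales and let $T=T_n\to\infty$ at any rate. Then under $Q_n$,*

$$n\hat{\mathbb D}_{P,\mathcal S}\to_d\big\|W_0+\mathbb E_P[g\xi]\big\|^2+\sum_{s=1}^{S-1}\|W_s\|^2-S\,\mathbb E_P\|\xi\|^2,$$

*where the $W_s$ are independent centred Gaussian elements with the covariance of $\xi$ under $P$.*

*(ii) Suppose that $\operatorname{gap}(\mathcal K)\ge\lambda$ and $\chi^2:=\chi^2(Q\|P)<\infty$. Then*

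$$\mathbb D(\mathcal K^TQ,P)\le e^{-2\lambda T}\chi^2\,\mathbb E_P\|\xi\|^2 .$$

*Moreover, every level-$\alpha$ test based on $n$ independent draws from $\mathcal K^TQ$ has power at most $\alpha+\sqrt{n\chi^2/2}\;e^{-\lambda T}$.*

In (i), only the unperturbed term depends on the alternative, so spKSD is asymptotically KSD plus independent noise. If the test is calibrated at the limiting null quantile, the central limit theorem shows that its limiting power tends to $\alpha$ as $S\to\infty$.

## 4 How Fast the Alternative Can Be Erased

### 4.1 A Rapidly Mixing Example

Theorem 3.2 gives no rate. One might hope that widely separated modes, or a high dimension, always make the loss too slow to matter. The next result (proved in Appendix D) rules this out.

**Theorem 4.1.** *There are universal constants $M_0,c,C$ such that the following holds for all $d\ge37$ and $M>M_0$. There exist distinct $v_1,\dots,v_M\in\mathbb R^d$ and matrices $C^{-1}I\preceq A_i\preceq CI$ such that, for every $\Delta>0$ and $\theta>0$, the kernel with inputs $(\Delta v_i,A_i)$ and target $P=\frac1M\sum_i\mathcal N(\Delta v_i,A_i)$ satisfies*

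$$\operatorname{gap}(\mathcal K_\theta)\ge c\,M^{-5}\,d^{-1/(M-M_0)} .$$

Taking $M=M_0+\lceil\log d\rceil$ gives a gap of at least $c/\log^5d$. Every alternative that changes only the mixing weights has $\chi^2\le M$. By Corollary 3.4(ii), once $T\ge C\log^5(d)\log(nM)$, no level-$\alpha$ test of the perturbed sample alone has power above $\alpha+1/n$ against such an alternative. This holds for every jump scale.

The construction uses the fact that the kernel chooses the pair $(i,j)$ without regard to the current mode. We arrange that $h_{ij}$, applied near a mode $i'$, lands near a mode $j'$. In standardised coordinates this move acts by the matrix

$$G=R_{j'}^{-1}R_jR_i^{-1}R_{i'}.\tag{4}$$

Boundedly many modes supply rotations that mix directions at a dimension-free rate. Each further mode supplies a dilation, which speeds up the mixing of the radius.

**Remark 4.2.** The means of a Gaussian mixture are only approximately its modes. For large $\Delta$, the density in Theorem 4.1 can be multiplied by a factor uniformly close to 1 so that its modes and inverse Hessians are exactly the inputs. The bound on the gap is retained (Appendix D.6).

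### 4.2 A Matching Obstruction

The exponent of $d$ in Theorem 4.1 is optimal up to the shift $M_0$ (proved in Appendix E).

**Theorem 4.3.** *Let $d\ge4$ and $M\ge2$, and let $P$ be any mixture of $M$ non-degenerate Gaussians. For any $M$ inputs and any $\theta>0$,*

$$\operatorname{gap}(\mathcal K_\theta)\le C(\log M)^2\,d^{-1/M}.$$

The slow quantity is the energy $-\log p$. An accepted jump typically changes it by $\log J_{ij}+O(1)$, and the numbers $\log J_{ij}$ are integer combinations of $M-1$ reals. Simultaneous Diophantine approximation then gives a periodic function of the energy that barely moves.

## 5 Related Work

**Mode jumping.** To our knowledge, Proposition 5.1 of LDG is the only earlier description of the long-run behaviour of their kernel. Their proposal comes from Pompe et al. (2020), who combine jumps with local random moves. The mode-jumping sampler analysed by Lee & Santana-Gijzen (2025) also relies on a separate local chain. Here all the mixing comes from the jumps.

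**Expansion by deterministic maps.** Expansion by finitely many affine maps goes back to Margulis (1973) and Gabber & Galil (1981). Boutonnet & Ioana (2017) prove local spectral gaps for dense groups of Euclidean isometries. The closest antecedent of Theorem 3.2(ii) is DeWitt & Dolgopyat (2025). They obtain essential spectral gaps for random volume-preserving diffeomorphisms of closed manifolds from the action on covectors. We use the same principle, through the defect measures of Tartar (1990) and Gérard (1991), for a Metropolis chain whose maps change volume on a non-compact space. The commutator argument in Lemma B.1 is the classical one of Zassenhaus; see Breuillard & Gelander (2003).

**Dimension-free gaps.** Our auxiliary Lemma D.1 combines the theorems of Kassabov (2007) and Lubotzky, Phillips & Sarnak (1986). Its last step adapts to random matchings the hidden-parameter method of Kim, Quattropani & Sau (2025). Baer & Haah (2026) prove related constant gaps for random unitary circuits. Factorisations into positive definite matrices, as in (4), were studied by Ballantine (1968).

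**Energy bottlenecks.** Caracciolo, Pelissetto & Sokal (1994) observed that a Metropolis chain moves slowly in energy. Theorem 4.3 adds the Diophantine step, which is needed because Jacobians permit large changes in energy.

## 6 Discussion and Conclusion

Non-irreducibility does not ensure that a perturbation preserves evidence against the null. The mode-jumping kernel always preserves some alternative with two modes. It can erase all alternatives with a density with three, and on suitable mixtures it does so at a rate independent of the separation. The number of steps should therefore be treated as a tuning parameter, which is the other option LDG mention. Our results do not contradict their theorems or their experiments at fixed $T$.

### 6.1 Limitations and Future Work

Theorem 3.2 needs condition (2), and its gap is not quantitative. The mixtures in Theorem 4.1 are specially constructed, and we make no claim of fast mixing for typical well-separated mixtures. The constant $M_0$ is large and the factor $M^{-5}$ is not optimised. The exact exponent of $d$ for a given $M$ remains open.

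## References

- Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* arXiv:2211.08959.
- Baer, T., Haah, J. (2026). Random unitary circuits with constant spectral gap. arXiv:2607.20919.
- Ballantine, C. S. (1968). Products of positive definite matrices III. *J. Algebra* 10.
- Boutonnet, R., Ioana, A. (2017). Local spectral gap in the group of Euclidean isometries. arXiv:1702.06323.
- Breuillard, E., Gelander, T. (2003). On dense free subgroups of Lie groups. *J. Algebra* 261.
- Caracciolo, S., Pelissetto, A., Sokal, A. D. (1994). A general limitation on Monte Carlo algorithms of Metropolis type. *Phys. Rev. Lett.* 72.
- Chwialkowski, K., Strathmann, H., Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.
- DeWitt, J., Dolgopyat, D. (2025). Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.
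- Gabber, O., Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22.
- Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations* 16.
- Kassabov, M. (2007). Symmetric groups and expander graphs. *Invent. Math.* 170.
- Kim, S., Quattropani, M., Sau, F. (2025). Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs. arXiv:2505.02400.
- Lee, H., Santana-Gijzen, M. (2025). Sampling from multimodal distributions with warm starts. arXiv:2512.17977.
- Liu, Q., Lee, J., Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
- Liu, X., Duncan, A. B., Gandy, A. (2023). Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. *ICML*. arXiv:2304.14762.
- Lubotzky, A., Phillips, R., Sarnak, P. (1986). Hecke operators and distributing points on the sphere I. *Comm. Pure Appl. Math.* 39; part II in vol. 40 (1987).
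- Margulis, G. A. (1973). Explicit constructions of concentrators. *Probl. Peredachi Inf.* 9.
- Pompe, E., Holmes, C., Łatuszyński, K. (2020). A framework for adaptive MCMC targeting multimodal distributions. *Ann. Statist.* 48.
- Tartar, L. (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A* 115.
- Wenliang, L. K., Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

## A Proof of Proposition 3.1

Write $h_{12}(x)=Bx+t$. The matrix $B=R_2R_1^{-1}$ is similar to $R_1^{-1/2}R_2R_1^{-1/2}$, so it is diagonalisable with positive eigenvalues. Choose $v\ne0$ with $B^\top v=\lambda v$, and put $\tau=v^\top t$.

- If $\lambda\ne1$, then $\ell(x)=v^\top x+\tau/(\lambda-1)$ satisfies $\ell\circ h_{12}=\lambda\ell$. Take $g=\cos(2\pi\log|\ell|/\log\lambda)$.
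- If $\lambda=1$, take $g(x)=\cos(2\pi v^\top x/\tau)$ when $\tau\neq0$, and $g(x)=\cos(v^\top x)$ otherwise.

In each case $g$ is not a.e. constant and $g\circ h_{12}=g$ a.e. Hence $\mathcal Kg=g$, and we may take $dQ/dP\propto2+g$. ∎

## B Proof of Theorem 3.2

### B.1 The Group Generated by the Jumps

Let $a=h_{12}$ and $b=h_{13}$, with linear parts $B_a,B_b$, and let $\Gamma$ be the group they generate. We view affine maps as $(d+1)\times(d+1)$ matrices.

**Lemma B.1.** *Outside a null set of triples, (2) implies that for every $\theta>0$ the closure of $\Gamma$ contains all translations, and that $B_a,B_b$ generate the algebra of all $d\times d$ matrices.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of the affine group. Let $\mathcal A$ be the unital algebra of operators on $\mathfrak g$ generated by $\operatorname{ad}\mathfrak g$. Since $a,b$ lie in the identity component, $\operatorname{Ad}a$ and $\operatorname{Ad}b$ belong to $\mathcal A$. Put $c_0=b$ and $c_{n+1}=ac_na^{-1}c_n^{-1}$. Consider two conditions:

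- (G1) $c_n\ne I$ for all $n$.
- (G2) $\operatorname{Ad}a$ and $\operatorname{Ad}b$ generate $\mathcal A$.

Changing $\theta$ conjugates $a$ and $b$ by a dilation. So neither these conditions nor the conclusion depend on $\theta$.

*Both conditions hold almost everywhere.* The entries of $c_n$ are rational functions of $(\mu_i,R_i)_{i\le3}$. So is the determinant that tests whether a given list of words in $\operatorname{Ad}a,\operatorname{Ad}b$ is a basis of $\mathcal A$. A non-zero rational function vanishes only on a null set, and $R\mapsto R^2$ is a diffeomorphism of the positive definite cone. It therefore suffices to give one example of each condition, which need not satisfy (2). With $R_1=I$ and $\mu_1=0$, any two affine maps with positive definite linear parts occur as $a,b$.

For (G1), take $a(x)=2x$ and let $b$ be a non-zero translation. Then $c_n=b$ for all $n$.

For (G2), take $a=e^X$ and $b=e^Y$, where

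$$X=\begin{pmatrix}\operatorname{diag}(3,3^2,\dots,3^d)&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}\mathbf 1\mathbf 1^\top&\mathbf 1\\0&0\end{pmatrix}.$$

The operators $\operatorname{ad}X$ and $\operatorname{ad}Y$ have real spectra, so they are polynomials in $\operatorname{Ad}a$ and $\operatorname{Ad}b$ respectively. The element $Y$ is the sum of the $d\times d$ identity, the matrix units $E_{ij}$ with $i\ne j$, and the translations $e_i$. These are eigenvectors of $\operatorname{ad}X$ with the pairwise distinct eigenvalues $0$, $3^i-3^j$ and $3^i$. Each therefore lies in the Lie algebra generated by $X$ and $Y$, which is thus $\mathfrak g$. This gives (G2).

*The conditions imply the conclusion.* By (2), we may take $\theta$ so small that $\|a-I\|,\|b-I\|\le\frac14$. Since $c_{n+1}-I=[a-I,c_n-I]\,a^{-1}c_n^{-1}$, induction gives

$$\|c_{n+1}-I\|\le2\cdot\tfrac14\cdot(\tfrac43)^2\|c_n-I\|=\tfrac89\|c_n-I\| .$$

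By (G1), $\Gamma$ is not discrete. By the closed subgroup theorem, its closure has a non-zero Lie algebra $\mathfrak h$. This is invariant under $\operatorname{Ad}a$ and $\operatorname{Ad}b$, so it is an ideal by (G2).

An element with non-zero linear part has a non-zero bracket with some translation. Hence $\mathfrak h$ contains a non-zero translation, and bracketing with linear maps gives all translations. The last assertion is (G2) restricted to the subspace of translations. ∎

### B.2 Convergence to the Target

If $\mathcal Kf=f$, then (1) gives $f\circ g=f$ a.e. for all $g\in\Gamma$. The affine group acts continuously on $L^2_{\rm loc}$. By Lemma B.1, $f$ is translation invariant and hence constant.

If $\mathcal Kf=-f$, then (1) gives $f+f\circ h_{ij}=0$ a.e. for all $i\ne j$. The identity

$$2f=(f+f\circ h_{12})-(f+f\circ h_{23})\circ h_{12}+(f+f\circ h_{13})\tag{5}$$

shows that $f=0$.

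Thus $\pm1$ are not eigenvalues on $L_0^2(P)$, and the spectral theorem gives $\mathcal K^Tf\to0$ on that space. Since $\mathcal K$ contracts $L^1(P)$, in which $L^2(P)$ is dense, $\mathcal K^T(dQ/dP)\to1$ in $L^1(P)$. This proves (i).

### B.3 The Spectral Gap

Suppose that the gap is zero. Then there are $\sigma\in\{1,-1\}$ and unit vectors $f_n\in L_0^2(P)$ with $(\mathcal K-\sigma)f_n\to0$. By B.2, every weak limit point of $(f_n)$ is zero, so $f_n\to0$ weakly. By (1),

$$\int|f_n\circ h_{ij}-\sigma f_n|^2\min\{p,J_{ij}\,p\circ h_{ij}\}\,dx\to0.\tag{6}$$

The weight is positive and continuous, so $f_n\circ h_{ij}-\sigma f_n\to0$ in $L^2_{\rm loc}$.

*Step 1: along a subsequence, $f_n\to0$ in $L^2_{\rm loc}$.* For $\sigma=-1$ this follows from (5).

For $\sigma=1$ we use the following theorem of Tartar (1990) and Gérard (1991). If $f_n\to0$ weakly in $L^2_{\rm loc}(\mathbb R^d)$, there are a subsequence and a non-negative Radon measure $\nu$ on $\mathbb R^d\times\mathbb S^{d-1}$ such that

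$$\int\psi(\zeta)\,|\widehat{\phi f_n}(\zeta)|^2d\zeta\to\int|\phi(x)|^2\psi(\zeta)\,d\nu(x,\zeta)$$

for all $\phi\in C_c(\mathbb R^d)$ and $\psi\in C(\mathbb S^{d-1})$. Here $\psi$ is extended to be homogeneous of degree zero, and the Fourier transform is unitary.

Let $g\in\Gamma$ have linear part $B$. Then $f_n\circ g-f_n\to0$ in $L^2_{\rm loc}$, so $(\phi\circ g)f_n-(\phi f_n)\circ g\to0$ in $L^2$. A change of variables in the Fourier integral gives

$$\int|\phi(g(x))|^2\psi(\zeta)\,d\nu=\frac1{\det B}\int|\phi(x)|^2\psi(B^\top\zeta)\,d\nu.\tag{7}$$

Both sides are continuous in $g$, so by Lemma B.1 this holds for all translations. Hence $\nu=\mathrm{Leb}\otimes\tau$ for a finite measure $\tau$ on the sphere. Then (7) says that $\tau$ is invariant under $\zeta\mapsto B^\top\zeta/\|B^\top\zeta\|$ for $B\in\{B_a,B_b\}$.

Each of these matrices is diagonalisable with positive eigenvalues. So every forward orbit converges to the closed set $E_B$ of unit eigenvectors of $B^\top$. Invariance and dominated convergence give $\int\operatorname{dist}(\zeta,E_B)\,d\tau=0$.

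Thus $\tau$ is carried by the common eigenvectors of $B_a^\top$ and $B_b^\top$. There are none, by Lemma B.1 and $d\ge2$. So $\nu=0$, and taking $\psi=1$ completes Step 1.

*Step 2: mass cannot escape to infinity.* By (3), there are $r<1$ and a ball $\Omega$ outside which $p\le r^2J_{12}\,p\circ h_{12}$. With norms in $L^2(P)$,

$$1\le\|f_n\mathbf 1_\Omega\|+\|(f_n\circ h_{12}-\sigma f_n)\mathbf 1_{\Omega^c}\|+\|(f_n\circ h_{12})\mathbf 1_{\Omega^c}\| .$$

The first term tends to zero by Step 1. The second tends to zero by (6), whose weight equals $p$ on $\Omega^c$. The third is at most $r$, by a change of variables. This contradiction proves (ii). ∎

### B.4 The Tail Condition for Gaussian Mixtures

In the setting of Remark 3.3, $-2\log p(x)=\|R_1^{-1}x\|^2+O(\|x\|)$ as $\|x\|\to\infty$. Also,

$$\|R_1^{-1}h_{12}(x)\|\le\|R_1^{-1}R_2\|\,\|R_1^{-1}x\|+O(1),$$

and $\|R_1^{-1}R_2\|^2=\|R_1^{-1}A_2R_1^{-1}\|<1$. So the ratio in (3) tends to zero.

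## C Proof of Corollary 3.4

(i) Put $W_{n,s}=n^{-1/2}\sum_i\xi(x_i^s)$. Then

$$(n-1)\hat{\mathbb D}_{P,\mathcal S}=\sum_{s=0}^{S-1}\Big(\|W_{n,s}\|^2-\frac1n\sum_i\|\xi(x_i^s)\|^2\Big).$$

Under the null, each sample $(x_i^s)_i$ is i.i.d. from $P$. So the averages converge in probability to $\mathbb E_P\|\xi\|^2$, and each sequence $W_{n,s}$ is tight by the Hilbert-space central limit theorem.

Write $\mathcal K_0=I$ and $\mathcal K_s=\mathcal K_{\theta_s}$. For $\phi,\psi\in L_0^2(P)$ and $s\ne t$, conditional independence and Theorem 3.2(i) give

$$\mathbb E[\phi(x_1^s)\psi(x_1^t)]=\langle\mathcal K_s^{T_n}\phi,\mathcal K_t^{T_n}\psi\rangle\to0 .$$

The Lindeberg condition holds for finite-dimensional projections, because the marginal laws do not depend on $n$. Hence the $W_{n,s}$ and $Z_n=n^{-1/2}\sum_ig(x_i)$ converge jointly to a Gaussian limit. In this limit $(W_0,Z),W_1,\dots,W_{S-1}$ are independent and $\mathbb E[ZW_0]=\mathbb E_P[g\xi]$.

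The log-likelihood ratio of the whole experiment is $Z_n-\frac12\mathbb E_Pg^2+o_P(1)$. Le Cam's third lemma gives the claim.

(ii) Let $f=dQ/dP-1$. Then $\chi^2(\mathcal K^TQ\|P)=\|\mathcal K^Tf\|^2\le e^{-2\lambda T}\chi^2$. The first bound is the Cauchy–Schwarz inequality for $\mathbb E_P[\xi\,\mathcal K^Tf]$. The second follows from Pinsker's inequality, additivity of the Kullback–Leibler divergence, and $\mathrm{KL}\le\chi^2$. ∎

## D Proof of Theorem 4.1

Put $m=d-1\ge36$. We first prove a Poincaré inequality for the standard Gaussian using finitely many linear maps (D.1–D.3). We then realise these maps in the form (4) and transfer the inequality to the mixture (D.4–D.5).

### D.1 Mixing Directions with Boundedly Many Rotations

**Lemma D.1.** *There is a universal $N$ such that, for every $m\ge36$, some $U_1,\dots,U_N\in SO(m)$ with all rotation angles in $[-\pi/8,\pi/8]$ satisfy*

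$$\operatorname{Var}(F)\le C\sum_i\|F\circ U_i-F\|^2\qquad\text{for all }F\in L^2(\mathbb S^{m-1}).$$

*Proof.* Put $D(g)=\|F\circ g-F\|$, so that $D(gg')\le D(g)+D(g')$. Every rotation has an eighth root with angles in $[-\pi/8,\pi/8]$. We may therefore ignore the restriction on the angles.

Call a finite subset $\Sigma$ of a compact group *$C$-controlling* if

$$\sup_g\|gv-v\|\le C\max_{g\in\Sigma}\|gv-v\|$$

for every vector $v$ in every continuous unitary representation. We use two known results.

- The alternating groups have generating sets of bounded size with Kazhdan constants bounded below (Kassabov, 2007, Theorem 2). These sets are $C$-controlling for a universal $C$.
- Some finite subset of $SO(3)$ has a spectral gap on $L_0^2(\mathbb S^2)$ (Lubotzky et al., 1986). That space contains every non-trivial irreducible representation of $SO(3)$, so the set is $C$-controlling.

Let the alternating group permute the coordinates. Let $SO(3)$ act simultaneously on $s=\lfloor m/3\rfloor$ disjoint triples of coordinates. Take the union of the two controlling sets, repeating elements to reach a fixed size $N$, and let $\varepsilon$ be the maximum of $D$ on it.

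*Step 1: one common angle.* We have $D\le C\varepsilon$ on both groups. Conjugating by an even permutation gives $D(g)\le C\varepsilon$ whenever $g$ rotates any $s$ disjoint oriented coordinate planes through a common angle. The permutation can be chosen even because at least two coordinates are unused.

*Step 2: independent angles.* Fix a matching $\mathfrak m$ consisting of $r=\lfloor m/2\rfloor$ pairs of coordinates. Let $\Pi_{\mathfrak m}$ average over the torus of independent rotations of these planes. Decompose $F=\sum_{k\in\mathbb Z^r}F_k$ according to the characters of the torus.

Let $g$ rotate a uniformly random set $\mathcal I$ of $s$ pairs through one uniform angle. Then

$$\mathbb E\,D(g)^2=2\sum_k\Pr\Big(\sum_{i\in\mathcal I}k_i\ne0\Big)\|F_k\|^2 .$$

If $k$ is constant and non-zero, the probability is 1. If $k_i\ne k_j$, consider the sets that contain exactly one of $i,j$. Exchanging $i$ and $j$ changes the sum, so at least half of these sets have a non-zero sum. The probability is therefore at least $s(n')$-independent bound $s(r-s)/r^2\ge\frac15$, since $s/r\in[0.6,0.7]$.

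Hence $\|F-\Pi_{\mathfrak m}F\|\le C\varepsilon$. Averaging over a uniformly random matching, the positive operator $\Pi=\mathbb E\,\Pi_{\mathfrak m}$ satisfies $\langle F,(I-\Pi)F\rangle\le C\varepsilon^2$.

*Step 3: $\Pi$ has norm at most $\sqrt3/2$ on mean-zero functions.* The operator commutes with sign changes of the coordinates, so we treat each parity class separately. If $F$ is odd in some coordinate, then $\Pi_{\mathfrak m}F=0$ unless that coordinate is unmatched. Thus $\|\Pi F\|\le\|F\|/m$.

By the Stone–Weierstrass theorem, the functions $e_w(x)=\exp(-\sum_iw_ix_i^2)$ with $w\in[0,\infty)^m$ span a dense subspace of the functions that are even in every coordinate. Averaging over circles gives $\Pi e_w=\mathbb E\,e_{w'}$. Here, for each pair of the random matching,

$$w_i'=w_j'=\beta w_i+(1-\beta)w_j,$$

where $\beta$ is the squared cosine of an independent uniform angle. An unmatched entry is unchanged.

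Let $\bar w$ be the mean of the entries and $V(w)=\sum_i(w_i-\bar w)^2$. Since $\beta$ has mean $\frac12$ and variance $\frac18$, each pair lowers the expected sum of squares about $\bar w$ by $(w_i-w_j)^2/4$. A uniform pair has $\mathbb E(w_i-w_j)^2=2V(w)/(m-1)$. Therefore

$$\mathbb E\,V(w')\le\Big(1-\frac r{2(m-1)}\Big)V(w)\le\tfrac34V(w).$$

On the sphere, $|e_w-e^{-\bar w}|\le V(w)^{1/2}$. Iterating gives

$$\Big\|\Pi^t\Big(e_w-\int e_w\Big)\Big\|\le(3/4)^{t/2}\,V(w)^{1/2}.$$

So the spectral measure of $e_w-\int e_w$ is supported in $[0,\sqrt3/2]$. Vectors with this property form a closed subspace, which proves Step 3. Steps 2 and 3 give $\operatorname{Var}(F)\le C\varepsilon^2$. ∎

### D.2 A One-Dimensional Inequality

**Lemma D.2.** *Let $\rho\propto e^{-V}$ on $\mathbb R$, where $V$ is convex and $C^2$, $V'(0)=0$, and $1\le V''\le4$ on $[-2,2]$. For $\phi\in L^2(\rho)$ and $a\ge0$, put*

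$$I_a=\int|\phi(t+a)-\phi(t)|^2\min\{\rho(t),\rho(t+a)\}\,dt .$$

*Then $I_{a+a'}^{1/2}\le I_a^{1/2}+I_{a'}^{1/2}$ and $\operatorname{Var}_\rho(\phi)\le C\int_0^1I_a\,da$.*

*Proof.* The first claim is the triangle inequality, because $\rho(t+a)\ge\min\{\rho(t),\rho(t+a+a')\}$. It gives $I_1\le2(I_a+I_{1-a})$ for $a\in[0,1]$, and $I_a\le16I_{a/4}$. So $I_1$ and $\int_0^4I_a\,da$ are both at most $C\int_0^1I_a\,da$.

Subtract a constant so that $\int_{-2}^2\phi\,dt=0$. On $[-2,2]$ the density varies by a factor of at most $e^8$. With norms in $L^2(\rho)$,

$$\|\phi\mathbf 1_{[-2,2]}\|^2\le\frac{\rho(0)}8\iint_{[-2,2]^2}|\phi(t)-\phi(t')|^2\,dt\,dt'\le C\int_0^4I_a\,da .$$

For $t\ge2$ we have $\rho(t)\le\rho(t-1)/e$. Comparing $\phi(t)$ with $\phi(t-1)$ gives

$$\|\phi\mathbf 1_{[2,\infty)}\|\le I_1^{1/2}+e^{-1/2}\big(\|\phi\mathbf 1_{[1,2]}\|+\|\phi\mathbf 1_{[2,\infty)}\|\big).$$

Absorb the last term into the left side, and treat $(-\infty,-2]$ in the same way. ∎

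### D.3 The Standard Gaussian

Write $z=(z_0,z')\in\mathbb R\times\mathbb R^m$ and $e_0=(1,0,\dots,0)$. Fix an integer $L\ge0$, and put $\delta=m^{-1/2}$ and $q=\lceil m^{1/(2L+2)}\rceil\ge2$. For $1\le j\le L$, let $a_j=q^j\delta$ if this is at most 1, and let $a_j=0$ otherwise. Then $\sum_ja_j\le2$.

Let $\mathcal G$ be the following list of linear maps, all of which fix $e_0$:

- the rotations $U_1,\dots,U_N$, acting on $z'$;
- the stretch $H$, which doubles $z_1$ and $z_2$;
- the shear $W$, which replaces $z_0$ by $z_0+z_1/2$;
- the dilations $D_j(z_0,z')=(z_0,e^{a_j/\sqrt m}z')$ for $1\le j\le L$.

Abbreviate $\mathcal E_G=\mathcal E^-_{\gamma,G}$.

**Lemma D.3.** *For every $F\in L^2(\gamma)$,*

$$\operatorname{Var}_\gamma(F)\le C(L+1)\,m^{1/(L+1)}\sum_{G\in\mathcal G}\mathcal E_G(F).$$

*Proof.* Since $\mathcal E_G(F)\le4\|F\|^2$, any two functions satisfy

$$\mathcal E_G(F')\le2\mathcal E_G(F)+8\|F-F'\|^2.\tag{8}$$

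Let $\bar F=\mathbb E[F\mid z_0,\|z'\|]$ and $\tilde F=\mathbb E[F\mid z_0]$.

*Direction.* Lemma D.1, applied on each sphere, gives

$$\|F-\bar F\|^2\le C\sum_i\mathcal E_{U_i}(F).\tag{9}$$

*Radius.* The variable $t=\sqrt m\log(\|z'\|/\sqrt m)$ has density $\rho\propto e^{-V}$, where $V(t)=\frac m2e^{2t/\sqrt m}-\sqrt m\,t$. Since $m\ge36$, Lemma D.2 applies. Fix $z_0$ and regard $\bar F$ as a function $\phi(t)$. Conditionally on $z_0$, the form $\mathcal E_{D_j}(\bar F)$ equals $I_{a_j}$.

The stretch shifts $t$ by $\eta=\frac{\sqrt m}2\log(1+3\beta)$, where $\beta=(z_1^2+z_2^2)/\|z'\|^2$. This $\beta$ is independent of $t$ and has density $(\frac m2-1)(1-\beta)^{m/2-2}$. When $\eta\le\delta$, we have $\beta\le1/m$ and $d\beta/d\eta\ge2/(3\sqrt m)$. So $\eta$ has density at least $c/\delta$ on $[0,\delta]$. On the same range,

$$\frac{\det H\;\gamma(Hz)}{\gamma(z)}=4e^{-\sqrt m\,\eta}\,\frac{\rho(t+\eta)}{\rho(t)}\ge\frac{\rho(t+\eta)}{\rho(t)} .$$

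Conditionally on $z_0$, the form $\mathcal E_H(\bar F)$ is therefore at least $\frac c\delta\int_0^\delta I_a\,da$.

Since $q^{L+1}\delta\ge1$, each $a\in[0,1)$ has a base-$q$ expansion $a=a_0+\sum_{j=1}^Ln_ja_j$, with $a_0=a\bmod q\delta$ and integers $0\le n_j<q$. Subadditivity and Cauchy–Schwarz give

$$I_a\le(L+1)q^2\Big(I_{a_0/q}+\sum_{j=1}^LI_{a_j}\Big).$$

Because $q\le2/\delta$,

$$\int_0^1I_{a_0/q}\,da\le q\Big\lceil\frac1{q\delta}\Big\rceil\int_0^\delta I_a\,da\le\frac3\delta\int_0^\delta I_a\,da .$$

Apply Lemma D.2, use $q^2\le4m^{1/(L+1)}$, and integrate over $z_0$. This gives

$$\|\bar F-\tilde F\|^2\le C(L+1)m^{1/(L+1)}\Big(\mathcal E_H(\bar F)+\sum_j\mathcal E_{D_j}(\bar F)\Big).\tag{10}$$

Dilations commute with rotations, so Jensen's inequality gives $\mathcal E_{D_j}(\bar F)\le\mathcal E_{D_j}(F)$. The term $\mathcal E_H(\bar F)$ is bounded by (8) and (9).

*Axis.* Now take $\rho$ standard normal and $\phi=\tilde F$ in Lemma D.2. Then $\mathcal E_W(\tilde F)=\mathbb E\,I_{|z_1|/2}\ge c\int_0^1I_a\,da$. With (8),

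$$\operatorname{Var}(\tilde F)\le C\mathcal E_W(F)+C\|F-\tilde F\|^2.\tag{11}$$

Finally, $\|F-\tilde F\|^2=\|F-\bar F\|^2+\|\bar F-\tilde F\|^2$ and $\operatorname{Var}(F)=\|F-\tilde F\|^2+\operatorname{Var}(\tilde F)$. Combining (9)–(11) proves the lemma. ∎

### D.4 Choosing the Covariances

Set $M_0=4N+9$ and $L=M-M_0-1$, so that $M=4(N+2)+(L+2)$.

**Lemma D.4.** *There are matrices $C^{-1}I\preceq R_1,\dots,R_M\preceq CI$ such that the vectors $R_ie_0$ are distinct and every $G\in\mathcal G$ has the form (4) with $i\ne j$.*

*Proof.* For the dilations, let $E_0=E_1=I$ and $E_{j+1}=E_jD_j^{-1}$. Put $T_j=(1+1/M)^jE_j$ for $0\le j\le L+1$. Then

$$T_{j+1}^{-1}T_1T_0^{-1}T_j=D_j .$$

These $L+2$ matrices have spectra bounded above and below, because $\sum_ja_j\le2$. The vectors $T_je_0$ are distinct.

Each of the other $N+2$ maps has a polar decomposition $G=OZ$, where $\frac12I\preceq Z\preceq2I$ and the rotation $O$ has angles in $[-\pi/8,\pi/8]$. For the shear, the angle has absolute value $\arctan\frac14$.

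The orthogonal polar factor of

$$\begin{pmatrix}e^\tau&0\\0&e^{-\tau}\end{pmatrix}\begin{pmatrix}\cosh\tau&\pm\sinh\tau\\\pm\sinh\tau&\cosh\tau\end{pmatrix}$$

is a rotation whose angle has tangent $\mp\tanh^2\tau$. As $\tau$ ranges over $[0,1]$, these angles cover $[-\pi/8,\pi/8]$. Working in each invariant plane of $O$, we obtain $O=XX'Y^{-1}$, where $X,X',Y$ are positive definite with spectra in $[e^{-2},e^2]$.

Introduce four new matrices

$$(R_i,R_j,R_{i'},R_{j'})=\kappa\,(Y,\ \alpha X',\ \beta Z,\ \alpha\beta X^{-1}),\qquad\kappa,\alpha,\beta\in[1,2].$$

The scalars cancel in (4), which gives $G$. For almost every choice of the scalars, the four lengths $\|Re_0\|$ differ from each other and from all earlier ones. ∎

### D.5 Transfer to the Mixture

Take $A_i=R_i^2$ and $v_i=R_ie_0$. The terms containing $\theta$ cancel, leaving $h_{ij}(x)=R_jR_i^{-1}x$.

For $f\in L^2(P)$, put $F_i(z)=f(R_i(z+\Delta e_0))$. Then $\|f\|_{L^2(P)}^2=\frac1M\sum_i\|F_i\|^2$, where norms of the $F_i$ are in $L^2(\gamma)$.

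If $G$ has the form (4) and fixes $e_0$, then

$$h_{ij}\big(R_{i'}(z+\Delta e_0)\big)=R_{j'}(Gz+\Delta e_0).$$

Bound $p$ below by its $i'$-th term at the starting point, and by its $j'$-th term at the end point. A change of variables gives

$$\int|F_{j'}\circ G\pm F_{i'}|^2\min\{\gamma,\det G\;\gamma\circ G\}\,dz\le M\,\mathcal E^\pm_{p,h_{ij}}(f)\le2M^3\mathcal D^\pm(f).\tag{12}$$

The choice $(i',j')=(i,j)$ has $G=I$, so

$$\|F_j\pm F_i\|^2\le2M^3\mathcal D^\pm(f)\qquad(i\ne j).\tag{13}$$

By (12), (13) and the triangle inequality, $\mathcal E_G(F_1)\le18M^3\mathcal D^-(f)$ for each $G\in\mathcal G$. There are at most $M$ such maps, and $L+1=M-M_0\le M$. Lemma D.3 now gives

$$\operatorname{Var}_P(f)\le2\operatorname{Var}_\gamma(F_1)+4M^3\mathcal D^-(f)\le CM^5d^{1/(M-M_0)}\,\mathcal D^-(f).\tag{14}$$

For distinct $i,j,l$ we have $2F_i=(F_i+F_j)-(F_j+F_l)+(F_l+F_i)$. So (13) also gives

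$$\|f\|^2_{L^2(P)}\le5M^3\,\mathcal D^+(f).\tag{15}$$

By (1), inequalities (14) and (15) keep the spectrum on $L_0^2(P)$ at distance at least $cM^{-5}d^{-1/(M-M_0)}$ from both $1$ and $-1$. This proves Theorem 4.1. ∎

### D.6 Exact Modes and Hessians

Let $\varphi_i$ be the component densities and $\mu_i=\Delta v_i$. Let $\chi$ be smooth, compactly supported and equal to 1 near the origin. Define

$$\tilde p(x)\propto p(x)\exp\Big(-\sum_i\chi(x-\mu_i)\log\frac{Mp(x)}{\varphi_i(x)}\Big).$$

As $\Delta\to\infty$, $\log(Mp/\varphi_i)\to0$ in $C^2$ on any ball of fixed radius about $\mu_i$. So $\tilde p/p\to1$ uniformly. For large $\Delta$, $\tilde p$ is strictly log-concave on these balls and proportional to $\varphi_i$ near $\mu_i$.

If the radius is large enough, then outside the balls $\tilde p\propto p$, and the Laplacian of $p$ is

$$\frac1M\sum_i\varphi_i(x)\big(\|A_i^{-1}(x-\mu_i)\|^2-\operatorname{tr}A_i^{-1}\big)>0 .$$

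Hence the $\mu_i$ are the only modes of $\tilde p$, and their inverse Hessians are the $A_i$. Replacing $p$ by $\tilde p$ changes each outer side of (14) and (15) by a factor tending to 1. This proves Remark 4.2.

## E Proof of Theorem 4.3

Put $\varepsilon=d^{-1/(2M)}$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le q\le\varepsilon^{-(M-1)}$ such that each of the $M-1$ numbers

$$\frac{q\log J_{1j}}{\pi\sqrt d},\qquad2\le j\le M,$$

is within $\varepsilon$ of an integer. Set $\omega=2q/\sqrt d$. Then $2/\sqrt d\le\omega\le2\varepsilon$, and each $\omega\log J_{ij}$ is within $4\pi\varepsilon$ of $2\pi\mathbb Z$. We use the test function $f=\exp(\mathrm i\,\omega\log p)$.

*Dirichlet form.* Fix $i\ne j$. Let $p'=J_{ij}\,p\circ h_{ij}$, which is a probability density, and let $r=\log(p'/p)$. Then

$$|f\circ h_{ij}-f|\le2\varepsilon|r|+4\pi\varepsilon .$$

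Also $\min\{p,p'\}\le e^{-|r|}(p+p')$ and $r^2e^{-|r|}\le1$, so $\int r^2\min\{p,p'\}\,dx\le2$. Hence $\mathcal D^-(f)\le C\varepsilon^2$.

*Variance.* Generate $X\sim P$ from a component label $\iota$ and an independent standard Gaussian vector $Z$. Then

$$\log p(X)=c_\iota-\tfrac12\|Z\|^2+Y,$$

where $c_\iota$ depends only on the label and $Y\ge0$ is minus the log posterior probability of that label given $X$. The mean of $Y$ is a conditional entropy, so it is at most $\log M$. Therefore

$$|\mathbb E_Pf|\le(1+\omega^2)^{-d/4}+\omega\log M\le\tfrac12+2\varepsilon\log M,$$

where we used $\omega^2\ge4/d$ and $d\ge4$.

If $\varepsilon\log M\le\frac18$, then $\operatorname{Var}_P(f)\ge\frac7{16}$, and (1) gives

$$\operatorname{gap}(\mathcal K_\theta)\le\frac{\mathcal D^-(f)}{\operatorname{Var}_P(f)}\le C\varepsilon^2 .$$

Otherwise $\operatorname{gap}(\mathcal K_\theta)\le1<64\varepsilon^2(\log M)^2$. Since $\varepsilon^2=d^{-1/M}$, the theorem follows. ∎
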